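\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[unicode]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{known}{Theorem}[section]

\newcommand{\Nats}{\mathbb{N}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\MC}{\mathcal{H}}
\newcommand{\Pal}{\mathcal{K}}
\newcommand{\Ver}{\mathcal{V}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\SU}{\mathsf{U}}
\newcommand{\SW}{\mathsf{W}}
\newcommand{\DTV}{\operatorname{d}_{\textnormal{TV}}}
\DeclareMathOperator{\E}{E}
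\DeclareMathOperator{\Rk}{rank}

\begin{document}

\title{A gap theorem for forecasting using incomplete models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An \emph{incomplete} model confines the conditional distribution of each observation to a convex set, and a forecaster is asked to agree with every model that is true. Kosoy showed that this can be done asymptotically for any countable class of models. We ask which classes admit a forecaster whose total error over $T$ rounds is $o(T)$ \emph{uniformly}, and how slow such learning can be. We answer both questions for next-observation forecasts and for arbitrary classes whose constraints come from a finite list of polytopes. If there are $k$ possible observations, learnability is decided by a tree dimension that follows $k$ models at once. When the dimension is infinite, the minimax error is linear. When it is finite, the error is at most $T^{k/(k+1)}$ up to logarithmic factors, and at most $T^{(k-1)/k}$ up to such factors if the models only forbid observations. Both exponents are attained for every $k$.
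\end{abstract}

\textbf{keywords:} online learning, sequence prediction, Knightian uncertainty, Littlestone dimension, Helly's theorem

\section{Introduction}

A forecaster often knows some candidate regularities of its environment without having any candidate for the environment as a whole. Kosoy \cite{Kosoy} formalized such a regularity as an \emph{incomplete model}, a convex set of probability measures. She proved that for every countable class $\MC$ of incomplete models there is a forecaster that converges to each true model in $\MC$. The convergence need not be uniform over $\MC$. For complete deterministic models, uniform learning is governed by Littlestone's dichotomy \cite{Littlestone}:

\begin{itemize}
\item If the class has finite Littlestone dimension, the total error is bounded.
\item Otherwise, the total error over $T$ rounds is linear in $T$.
\end{itemize}

We ask what replaces this dichotomy for incomplete models. Two features of the problem are new. Many models can be true together, and one forecast has to serve all of them. Also, an observation need not show whether a model was making any claim, so the forecaster cannot count its own errors. As a result, a class that can be learned with no error may become unlearnable when one model is added (Example~\ref{exm:coin}).

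We show that a dichotomy survives, with a threshold set by Helly's theorem. Suppose that there are $k$ possible observations and that the models draw their constraints from finitely many polytopes. We define a \emph{conflict dimension} using trees that are shattered by $k$ models simultaneously. The minimax error is linear if this dimension is infinite, and otherwise it is at most $T^{k/(k+1)}$ times a power of $\log T$. For models that only forbid observations, which we call \emph{logical}, the exponent is $(k-1)/k$. Neither exponent can be lowered. For example, with binary observations an error of $o(T)$ can always be improved to $T^{2/3+o(1)}$, and to $T^{1/2+o(1)}$ in the logical case.

Uniform bounds in terms of the cardinality or the covering numbers of a class are known for specialists \cite{Freund}, for learning from correct demonstrations \cite{Joshi} and for convex models \cite{Appel}. The classes that attain our exponents have exponentially many patterns on $T$ contexts, so counting does not explain their learnability. Littlestone-type characterizations are known for partial concepts, where the target makes a claim in every round \cite{Alon}, and for set-valued feedback, where the whole admissible set is revealed \cite{Raman}. Helly numbers already play a role in \cite{Raman}. The closest works are \cite{Shao} and \cite{Pour}. They study versions of the logical protocol, with a single admissible label revealed, and describe optimal mistake bounds by dimensions adapted to that feedback. To our knowledge, the gap in rates, the reduction to conjunctions in Corollary~\ref{crl:logical} and the characterization for probabilistic constraints are new. Simultaneous shattering by two classes appears in the mutual Littlestone dimension of Hu and Peale \cite{Hu}. A gap between $T^{2/3}$ and $T$ is familiar from finite partial monitoring \cite{Bartok}, where it does not depend on the number of outcomes.

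Our proof passes to a Bayesian problem by the minimax theorem. By Helly's theorem, the Bayesian forecaster errs only when $k$ independent samples from its posterior have a chance of making incompatible claims. We bound how often this can happen by induction on the dimension. After enough claims have been made, Farkas' lemma shows that the $k$ samples must have lowered the dimension together in some earlier round. Such a round can be located from a bounded number of short messages, each depending on one sample. A martingale maximal inequality shows that conditioning on one message costs only a polylogarithmic factor.

Section~\ref{sec:results} gives the definitions and the results. Appendix~\ref{sec:bayes} contains the reduction to a Bayesian problem, Appendix~\ref{sec:maximal} the maximal inequality, and Appendix~\ref{sec:boxes} the induction. Appendix~\ref{sec:main} assembles the main theorem. Appendix~\ref{sec:theorems} states the standard tools we use, and Appendix~\ref{sec:examples} constructs the extremal classes.

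\section{Results}
\label{sec:results}

Let $\Ob$ be a finite set of observations and $X$ a non-empty set of \emph{contexts}. $\Delta$ denotes the simplex of probability measures on $\Ob$, and $\delta_y$ the point mass at $y$. For $q\in\Delta$ and $K\subseteq\Delta$, $\DTV(q,K)$ is the total variation distance from $q$ to $K$. We write $[n]:=\{1,\ldots,n\}$ and $\log:=\log_2$. The horizon $T$ is at least $2$.

\begin{definition}
A \emph{palette} is a finite family $\Pal$ of non-empty polytopes in $\Delta$ with $\Delta\in\Pal$. It is \emph{logical} when all its members are faces of $\Delta$. A \emph{model} is a mapping $M:X\to\Pal$.
\end{definition}

The model $M$ asserts that, in context $x$, the conditional distribution of the next observation lies in $M(x)$. It says nothing about the contexts. The processes satisfying this assertion form an incomplete model in the sense of \cite{Kosoy}. The repeated bits and the odd observations discussed there have logical palettes, and the noisy sensor has a palette that is not logical.

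Fix a palette and a class $\MC$ of models, of any cardinality. We assume that $\MC$ contains the vacuous model $M\equiv\Delta$, which every forecast satisfies.

\begin{definition}
A \emph{forecaster} maps each history $(x_1,y_1,\ldots,x_{t-1},y_{t-1},x_t)$ to a forecast $q_t\in\Delta$. A \emph{scenario} is a finitely supported joint law of a model $M\in\MC$ and a sequence $(x_t,p_t,y_t)_{t\le T}$ in $X\times\Delta\times\Ob$ such that, for every $t$:
\begin{enumerate}[i.]
\item $p_t\in M(x_t)$.
\item Given $x_{\le t}$, $p_{\le t}$ and $y_{<t}$, the law of $y_t$ is $p_t$.
\end{enumerate}
The \emph{minimax error} of $\MC$ is
\begin{equation}
V_T(\MC):=\inf_{\text{forecasters}}\ \sup_{\text{scenarios}}\ \E\left[\sum_{t=1}^T\DTV\left(q_t,M(x_t)\right)\right].
\end{equation}
\end{definition}

The forecaster sees neither $p_t$ nor $M$. The model may depend on the whole sequence, so $V_T$ measures the error for the worst of the models that turned out to be true. An upper bound on $V_T$ applies in particular to a true model fixed in advance. Any scenario can be prolonged, so $V_T$ is non-decreasing in $T$.

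Fix $k\ge2$ such that every subfamily of $\Pal$ with empty intersection contains at most $k$ sets with empty intersection. By Helly's theorem, we can always take $k=|\Ob|$ when $|\Ob|\ge2$. Sometimes less is enough: if the palette consists of $\Delta$ and single points, then $k=2$ works for any $\Ob$. Let $\Ver$ be the finite set of vertices of non-empty intersections of members of $\Pal$.

\begin{definition}
A \emph{label} is a triple $(y,p,K)\in\Ob\times\Ver\times\Pal$ with $p\in K$ and $p(y)>0$. An \emph{edge} is a $k$-tuple $e=(y,p^j,K^j)_{j\in[k]}$ of labels with a common $y$. A probability distribution on edges is \emph{calibrated} when, for each $j$, the conditional law of $y$ given $p^j$ is $p^j$. A \emph{conflict} is the support of a calibrated distribution, provided that the sets $K^j$ appearing in it, over all its edges and all $j$, have no common point.
\end{definition}

A conflict gives $k$ explanations of the same random observation. Each of them is statistically correct, and no forecast satisfies all the claims they may make.

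Given a tuple $\G=(\G_1,\ldots,\G_k)$ of subclasses of $\MC$, a context $x$ and an edge $e$, let $\G|_{x,e}$ be the tuple whose $j$-th member is $\{M\in\G_j\mid M(x)=K^j\}$.

\begin{definition}
\label{def:rank}
We put $\Rk\G=-1$ when some $\G_j$ is empty, and $\Rk\G\ge0$ otherwise. For $d\ge0$, we put $\Rk\G\ge d+1$ when there are a context $x$ and a conflict $\Ed$ such that $\Rk\G|_{x,e}\ge d$ for every $e\in\Ed$. The \emph{conflict dimension} of $\MC$ is
\[\dim\MC:=\Rk(\MC,\ldots,\MC)\in\Nats\cup\{\infty\}.\]
\end{definition}

Shrinking the classes in a tuple cannot increase its rank.

\begin{example}
\label{exm:coin}
Let $\Ob=\{0,1\}$ and $X=\Nats$. Let $\G_1$ consist of all models with values in $\{\{\delta_1\},\Delta\}$. The constant forecast $\delta_1$ has no error on $\G_1$. Let $\G_2$ contain only the model $M\equiv\{u\}$, where $u$ is the fair coin. The uniform distribution on the two edges
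\[\big((1,\delta_1,\{\delta_1\}),\,(1,u,\{u\})\big),\qquad\big((0,\delta_0,\Delta),\,(0,u,\{u\})\big)\]
is calibrated, and its support is a conflict. It is available at every unused context, so $\G_1\cup\G_2$ has infinite dimension.
\end{example}

Our main result is the following.

\begin{theorem}
\label{thm:main}
If $\dim\MC=\infty$, then $V_T(\MC)\ge cT$, where $c>0$ depends only on $\Pal$ and $k$. If $\dim\MC<\infty$, then
\begin{equation}
\label{eqn:main}
V_T(\MC)\le C\,T^{k/(k+1)}(\log T)^C,
\end{equation}
and if moreover the palette is logical, then
\begin{equation}
\label{eqn:main_logical}
V_T(\MC)\le C\,T^{(k-1)/k}(\log T)^C.
\end{equation}
Here $C$ depends only on $\Pal$, $k$ and $\dim\MC$.
\end{theorem}

The exponent of $T$ does not depend on the dimension. The next theorem shows that both exponents are optimal.

\begin{theorem}
\label{thm:sharp}
Let $|\Ob|=k\ge2$.
\begin{enumerate}[a.]
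\item\label{itm:logical} There is a logical class of finite dimension with $V_T=\Omega(T^{(k-1)/k})$.
\item\label{itm:general} There is a class of finite dimension with $V_T=\Omega(T^{k/(k+1)})$.
\item\label{itm:spectrum} For $k=2$ and each $\alpha\in(0,\frac12)$, there is a logical class with $V_T=\Omega(T^\alpha)$ and $V_T=O(T^\alpha\log T)$.
\end{enumerate}
\end{theorem}

In particular, the growth exponents of binary logical classes form exactly the set $[0,\frac12]\cup\{1\}$.

In the logical case the criterion takes a familiar form. Identify a face of $\Delta$ with the set of observations it allows, and let $\MC^{\wedge m}$ be the class of \emph{conjunctions} $x\mapsto M_1(x)\cap\cdots\cap M_m(x)$ of members of $\MC$. Consider trees in which every internal node carries a context and its outgoing arcs carry non-empty subsets of $\Ob$ with no common element. A class of set-valued functions \emph{shatters} such a tree when, for each branch, some member takes the indicated values at the indicated contexts. Its \emph{Littlestone dimension} is the supremum of the $d$ for which it shatters a tree with all leaves at depth $d$. For binary observations, this is the Littlestone dimension of a partial concept class \cite{Alon}.

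\begin{corollary}
\label{crl:logical}
A logical class satisfies $V_T(\MC)=o(T)$ if and only if $\MC^{\wedge k}$ has finite Littlestone dimension. For $k=|\Ob|$, the statement becomes false if $\MC^{\wedge k}$ is replaced by $\MC^{\wedge(k-1)}$.
\end{corollary}

Some restriction on the palette is needed for any gap. With a continuum of possible values, Lipschitz regression in high dimension already gives exponents arbitrarily close to $1$. Our forecaster comes from a minimax theorem, and we make no claim about its computational cost or about the optimal power of $\log T$. Unlike \cite{Kosoy}, we treat only forecasts of the next observation.

\appendix

\section{Appendix: Reduction to a Bayesian Problem}
\label{sec:bayes}

We regard a scenario as a finite probability space $\Omega$ in which every outcome has positive probability. We denote
\[\F_t:=\sigma(x_{\le t},y_{<t}),\qquad\rho_t(R):=\Pr[R\mid\F_t],\qquad\pi_t(K):=\Pr[M(x_t)=K\mid\F_t].\]
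A scenario is \emph{reduced} when all $p_t$ lie in $\Ver$. In that case $z_t:=(y_t,p_t,M(x_t))$ is a label.

\begin{lemma}
\label{lmm:bayes}
With the supremum taken over reduced scenarios and the outer sum over tuples $(D_1,\ldots,D_k)\in\Pal^k$ with empty intersection,
\begin{equation}
V_T(\MC)\le|\Pal|\,\sup\sum_{D_1,\ldots,D_k}\E\left[\sum_{t=1}^T\min_{j}\pi_t(D_j)\right].
\end{equation}
\end{lemma}

\begin{proof}
The forecasters form a compact convex set in the product topology, and the scenarios form a convex set. The expected error is continuous and convex in the forecaster and affine in the scenario. By Theorem~\ref{thm:fan}, we may choose the forecaster after the scenario.

We can also take the scenario to be reduced. Write each $p\in\Delta$ as a convex combination $\sum_{p'}w_p(p')p'$ of the vertices of $\bigcap\{K\in\Pal\mid p\in K\}$. Given an outcome, draw $p'_t$ independently for each $t$, with probabilities $w_{p_t}(p')p'(y_t)/p_t(y_t)$. Conditionally on $x_{\le t},p_{\le t},p'_{<t},y_{<t}$, the pair $(p'_t,y_t)$ then has law $w_{p_t}(p')p'(y)$. Also $p'_t\in M(x_t)$. Replacing $p_t$ by $p'_t$ therefore gives a reduced scenario with the same law of $M$, contexts and observations.

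In round $t$, list the palette as $K_1,K_2,\ldots$ in order of decreasing $\pi_t$. If all the sets have a common point, forecast it. Otherwise, let $m$ be least with $K_1\cap\cdots\cap K_m=\varnothing$, and forecast a point of $K_1\cap\cdots\cap K_{m-1}$. The conditional expected error is at most $|\Pal|\,\pi_t(K_m)$. Some $D_1,\ldots,D_k$ among $K_1,\ldots,K_m$, possibly with repetitions, have empty intersection, and $\pi_t(K_m)\le\min_j\pi_t(D_j)$.
\end{proof}

Until the end of Appendix~\ref{sec:boxes}, we fix a reduced scenario and sets $D_1,\ldots,D_k\in\Pal$ with empty intersection. The next lemma gives a linear certificate that a set of edges contains no conflict.

\begin{lemma}
\label{lmm:certificate}
Let $\Ed$ be a set of edges, no subset of which is a conflict. Then there are $j\in[k]$ and $f_1,\ldots,f_k:\Ver\times\Ob\to\Reals$ such that $\E_{y\sim p}[f_i(p,y)]=0$ for all $i$ and $p$, and the function
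\begin{equation}
\label{eqn:h}
h(e):=\sum_{i=1}^kf_i(p^i,y)-\One[K^j=D_j]
\end{equation}
is non-negative on $\Ed$.
\end{lemma}

\begin{proof}
Consider the non-negative solutions $(w_e)_{e\in\Ed}$ of the equations
\[\sum_{e\in\Ed}w_e\,\One[p^i=p]\left(\One[y=o]-p(o)\right)=0\qquad(i\in[k],\ p\in\Ver,\ o\in\Ob).\]
The non-zero solutions are the multiples of calibrated distributions on $\Ed$. Suppose that for every $j$ some solution charged an edge with $K^j=D_j$. The support of the sum of these $k$ solutions would be a conflict. Hence there is $j$ with $\sum_ew_e\One[K^j=D_j]=0$ for all solutions. By Theorem~\ref{thm:farkas}, some linear combination of the functions $\One[p^i=p](\One[y=o]-p(o))$ is at least $\One[K^j=D_j]$ on $\Ed$. Let $f_i$ collect the terms with index $i$.
\end{proof}

We fix one certificate for each such $\Ed$. There are finitely many, so all $|f_i|$ are bounded by a constant $b\ge1$, and the non-zero values of $|h|$ lie between two positive constants. These constants depend only on $\Pal$ and $k$.

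\section{Appendix: A Maximal Inequality for Posteriors}
\label{sec:maximal}

We will need to condition each of $k$ posterior samples on a different event. The conditioned samples then disagree about the future observations, and products of their posterior probabilities are not martingales. The following lemma gets around this because it holds along almost every history, up to a small exceptional probability. Its moment estimate is Garsia's energy inequality \cite{Garsia}.

\begin{lemma}
\label{lmm:maximal}
Let $R_1,\ldots,R_N$ be disjoint subevents of an event $R$, and let $0<\epsilon<1$. With probability at least $1-\epsilon$,
\begin{equation}
\sum_{a=1}^N\ \max_{t:\,\rho_t(R)\ge\epsilon}\frac{\rho_t(R_a)}{\rho_t(R)}\le\lambda(N,\epsilon):=2\left(1+\ln(N+1)\right)\ln\frac2{\epsilon^2}.
\end{equation}
An empty maximum is $0$.
\end{lemma}

\begin{proof}
We may assume $\Pr[R]>0$. Add a set $R_0$ to complete a partition of $R$, and let $Q:=\Pr[\,\cdot\mid R]$. Wherever $\rho_t(R)>0$, put
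\[m^a_t:=\frac{\rho_t(R_a)}{\rho_t(R)}=Q[R_a\mid\F_t],\qquad Y_t:=\sum_{a=0}^N\max_{s\le t}m^a_s,\qquad Y_0:=0.\]
Each $m^a$ is a $Q$-martingale with values in $[0,1]$. Integrating Ville's inequality (Theorem~\ref{thm:ville}) gives
\[\E_Q[Y_T-Y_{t-1}\mid\F_t]\le\sum_a\E_Q\Big[\max_{s\ge t}m^a_s\Bigm|\F_t\Big]\le\sum_am^a_t\Big(1+\ln\frac1{m^a_t}\Big)\le H,\]
where $H:=1+\ln(N+1)$. Since $Y$ is non-decreasing,
\[Y_T^n\le n!\sum_{t_1\le\cdots\le t_n}\ \prod_{i=1}^n(Y_{t_i}-Y_{t_i-1}).\]
Summing out $t_n,t_{n-1},\ldots$ in turn gives $\E_Q[Y_T^n]\le n!\,H^n$. Hence $\E_Q[e^{Y_T/2H}]\le2$, and $Q[Y_T>\lambda]\le\epsilon^2$ for $\lambda=\lambda(N,\epsilon)$.

Let $\sigma$ be the first time at which both $\rho_\sigma(R)\ge\epsilon$ and $Y_\sigma>\lambda$, with $\sigma=\infty$ if there is none. Then
\[\epsilon\Pr[\sigma\le T]\le\Pr[R\cap\{\sigma\le T\}]\le Q[Y_T>\lambda]\le\epsilon^2.\]
When $\sigma=\infty$, we have $Y_t\le\lambda$ at the last $t$ with $\rho_t(R)\ge\epsilon$, if there is one. This proves the claim.
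\end{proof}

\section{Appendix: Boxes of Bounded Rank}
\label{sec:boxes}

In this section we bound how often $k$ posterior samples make the claims $D_1,\ldots,D_k$ together. Fix a random set $I\subseteq[T]$ with $\{t\in I\}\in\F_t$ for every $t$, and denote $A^j_t:=\{M(x_t)=D_j\}$.

\begin{definition}
A \emph{box} $B=(s,R^1,\ldots,R^k)$ consists of a time $0\le s\le T$ and $k$ events. For each value $\xi$ of $(x_{\le s},y_{\le s})$, let $\G(\xi)$ be the tuple whose $j$-th member is the set of models occurring in outcomes of $R^j$ with history $\xi$. The \emph{rank} of $B$ is $\max_\xi\Rk\G(\xi)$.
\end{definition}

For $t>s$, define
\[W_t:=\prod_i\rho_t(R^i),\qquad U_t:=\prod_i\rho_t(R^i\cap A^i_t),\qquad U^j_t:=\rho_t(R^j)\prod_{i\ne j}\rho_t(R^i\cap A^i_t).\]
These are probabilities for $k$ outcomes $\omega^1,\ldots,\omega^k$ drawn independently from $\Pr[\,\cdot\mid\F_t]$. $W_t$ is the probability that the tuple lies in $R^1\times\cdots\times R^k$. $U_t$ also requires each $\omega^i$ to claim $D_i$ in round $t$, and $U^j_t$ waives this requirement for $i=j$. In particular $U_t\le U^j_t\le W_t$. Put
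\[\SW(B):=\E\Big[\max_{t>s}W_t\Big],\qquad\SU(B):=\E\Big[\sum_{t\in I,\,t>s}U_t\Big],\qquad\SU'(B):=\E\Big[\sum_{t\in I,\,t>s}\ \sum_jU^j_t\Big].\]

\begin{proposition}
\label{prp:box}
For every $d\ge-1$ and $c>0$ there is $C\ge1$, depending only on $\Pal,k,d,c$, such that the following holds with $L:=C(\log T)^C$. For every box $B$ of rank at most $d$ and every $\theta\in(0,1]$,
\begin{equation}
\label{eqn:box}
\SU(B)\le L\left(\theta\,\SU'(B)+\frac{\SW(B)+T^{-c}}\theta\right).
\end{equation}
If the palette is logical, then
\begin{equation}
\label{eqn:box_logical}
\SU(B)\le L\left(\SW(B)+T^{-c}\right).
\end{equation}
\end{proposition}

The proof uses two more lemmas. The first gives the cost of \emph{splitting} a box, that is, of dividing one of its events into disjoint parts.

\begin{lemma}
\label{lmm:split}
Let $B_1,\ldots,B_N$ be obtained from $B$ by replacing one event $R^j$ by disjoint subevents $R^j_1,\ldots,R^j_N$. Then, for $0<\epsilon<1$,
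\[\sum_a\SW(B_a)\le\lambda(N,\epsilon)\,\SW(B)+2N\epsilon.\]
\end{lemma}

\begin{proof}
If $\rho_t(R^j)\ge\epsilon$, then $W_t(B_a)=W_t(B)\rho_t(R^j_a)/\rho_t(R^j)$. Otherwise $W_t(B_a)<\epsilon$. On the event of Lemma~\ref{lmm:maximal}, we get $\sum_a\max_{t>s}W_t(B_a)\le\lambda\max_{t>s}W_t(B)+N\epsilon$. Off that event, the sum is at most $N$.
\end{proof}

The second is isolation by random subsampling \cite{Valiant}. We will recover the isolated index from two linear sums, as is done in $\ell_0$-sampling (see e.g.\ \cite{Jowhari}).

\begin{lemma}
\label{lmm:isolate}
There is a random set $\Gamma\subseteq[T]$ with the following property. For any non-empty sets $J^-\subseteq J\subseteq[T]$, the probability that $\Gamma\cap J$ consists of a single element of $J^-$ is at least $|J^-|/(24|J|\log T)$.
\end{lemma}

\begin{proof}
Choose $l$ uniformly from $[\lceil\log T\rceil+1]$, a set of size at most $3\log T$, and put each time in $\Gamma$ independently with probability $2^{-l}$. For $l=\lceil\log|J|\rceil+1$, the conditional probability in question is $|J^-|2^{-l}(1-2^{-l})^{|J|-1}\ge|J^-|/(8|J|)$.
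\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:box}]
We use induction on $d$. If $B$ has rank $-1$, then each history $\xi$ is incompatible with some $R^j$. Thus $U_t=0$ for $t>s$, and there is nothing to prove.

Let $d\ge0$. Below, $a$ is a constant depending only on $\Pal$ and $k$, large enough that $T^a$ bounds the total number of boxes at each stage of splitting in Step 4. Put $m:=\lceil(c+a+2)\log T\rceil$, $\epsilon:=2^{-m}$ and $\lambda:=\lambda(T^a,\epsilon)=O(\log^2T)$. To prove (\ref{eqn:box}), put
\[\Lambda:=\frac{k^2b^2}{2\theta}\ln\frac1\epsilon=O\Big(\frac{\log T}\theta\Big).\]
To prove (\ref{eqn:box_logical}), run the same argument with $\theta=\Lambda=0$.

\medskip\noindent\emph{Step 1: grouping the rounds.}
For $t>s$, let
\[\Ed_t:=\{e\mid\Rk\G(\xi)|_{x_t,e}\ge d\},\]
where $\xi$ is the realized history of the first $s$ rounds. This set is $\F_t$-measurable. It contains no conflict, because $\Rk\G(\xi)\le d$. For each set of edges $\Ed$ containing no conflict, with its certificate $j,f_1,\ldots,f_k,h$, and each $0\le l<m$, consider the group
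\[S:=\{t\in I\mid t>s,\ \Ed_t=\Ed,\ 2^{-l-1}<U^j_t\le2^{-l}\}.\]
Rounds in no group contribute at most $T\epsilon$ to $\SU(B)$. There are $O(\log T)$ groups, so it is enough to bound $\E[\sum_{t\in S}U_t]$ for one of them. Note that $\{t\in S\}\in\F_t$.

Call $t\in S$ a \emph{claim} of an outcome when the outcome lies in $A^j_t$. Let $n_t:=|S\cap[t]|$, let $g_t$ be the number of claims up to time $t$, and put
\[\tau:=\min\{t\mid g_t>\theta n_t+\Lambda\},\]
with $\tau=\infty$ if there is no such $t$. The random variable $\tau$ need not be a stopping time. Write $U_t=U^{\mathrm{early}}_t+U^{\mathrm{late}}_t$ according to whether $\tau(\omega^j)\ge t$ or $\tau(\omega^j)<t$.

\medskip\noindent\emph{Step 2: the early claims.}
Let $\sigma_n$ be the time of the $n$-th claim. If $t$ is a claim and $\tau\ge t$, then $t=\sigma_n$ for some $n\le\theta n_t+\Lambda+1$. This bound on $n$ is $\F_t$-measurable and is at most $\theta|S|+\Lambda+1$. Hence
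\[\sum_{t\in S}U^{\mathrm{early}}_t\le2^{-l}\sum_{n\le\theta|S|+\Lambda+1}\ \sum_{t\in S}\frac{\rho_t(R^j\cap\{\sigma_n=t\})}{\rho_t(R^j)}.\]
For fixed $n$, the events $R^j\cap\{\sigma_n=t\}$ are disjoint. For $t\in S$, we have $\rho_t(R^j)\ge U^j_t>\epsilon$. By Lemma~\ref{lmm:maximal}, with probability at least $1-T\epsilon$ all the inner sums are at most $\lambda$. Also $2^{-l}\le2U^j_t\le2W_t$ for $t\in S$. We get
\begin{equation}
\label{eqn:early}
\E\Big[\sum_{t\in S}U^{\mathrm{early}}_t\Big]\le2\lambda\left(\theta\,\SU'(B)+(\Lambda+1)\SW(B)\right)+T^2\epsilon.
\end{equation}

\medskip\noindent\emph{Step 3: a late claim is preceded by a drop in rank.}
Let $G$ be the event that
\[\sum_{r\in S\cap[t]}f_i(p_r,y_r)\le\frac{\theta n_t+\Lambda}k\qquad\text{for all }i\in[k]\text{ and }t\le T.\]
In the logical case $p_r=\delta_{y_r}$, so every term vanishes and $G=\Omega$. In the general case, take $\beta:=2\theta/(kb^2)$. By the definition of a scenario and Theorem~\ref{thm:hoeffding}, the process
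\[\exp\Big(\beta\sum_{r\in S\cap[t]}f_i(p_r,y_r)-\frac{\beta\theta n_t}k\Big)\]
is a supermartingale for the filtration generated by $(x_t,p_t,y_t)$. Theorem~\ref{thm:ville} gives $\Pr[\Omega\setminus G]\le ke^{-\beta\Lambda/k}=k\epsilon$.

Consider outcomes $\omega^1,\ldots,\omega^k\in G$ in the same atom of $\F_t$, with $\tau(\omega^j)=v<t$. They share the set $S\cap[v]$ and the observations up to round $v$. For $r\le v$, their labels therefore form an edge $e_r:=(z_r(\omega^1),\ldots,z_r(\omega^k))$. By (\ref{eqn:h}) and the definitions of $G$ and $\tau$,
\[\sum_{r\in S\cap[v]}h(e_r)\le\theta n_v+\Lambda-g_v(\omega^j)<0.\]
Let $J$ be the set of $r\in S\cap[v]$ with $h(e_r)\ne0$, and $J^-$ the subset with $h(e_r)<0$. The negative terms outweigh the positive ones, so $J^-\ne\varnothing$ and $|J^-|\ge\kappa|J|$, where $\kappa>0$ depends only on $\Pal$ and $k$. For $r\in J^-$ we have $e_r\notin\Ed$, since $h\ge0$ on $\Ed$.

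Draw $\Gamma$ as in Lemma~\ref{lmm:isolate}, independently of everything else. With probability at least $\kappa/(24\log T)$, the quotient
\begin{equation}
\label{eqn:quotient}
r^*:=\frac{\sum_{r\in S\cap\Gamma\cap[v]}r\,h(e_r)}{\sum_{r\in S\cap\Gamma\cap[v]}h(e_r)}
\end{equation}
is defined and belongs to $J^-$.

\medskip\noindent\emph{Step 4: boxes of lower rank.}
Fix $\Gamma$. Given $v$, the \emph{sketch} of an outcome records, for each label $z$, the number and the sum of the times $r\in S\cap\Gamma\cap[v]$ with $z_r=z$. There are $T^{O(1)}$ possible sketches. The function $h$ is a sum of functions of the individual labels, so the $k$ sketches determine the numerator and the denominator of (\ref{eqn:quotient}).

We split $B$ in $2k+1$ stages. First split $R^j$ by the value $v\in(s,T]$ of $\tau$. Next split each of the $k$ events by the sketch. Keep only the boxes whose sketches give an integer $r^*\in(s,v]$. In each of these, intersect all $k$ events with $\{r^*\in S\}$, and split each of them by the label $z_{r^*}$. Keep only the boxes whose $k$ labels form an edge $e\notin\Ed$, and raise their starting time to $v$. Call the resulting boxes the \emph{children} of $B$.

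Every child has rank at most $d-1$. Indeed, consider a history of the first $v$ rounds extending $\xi$. It determines whether $r^*\in S$. If $r^*\notin S$, the associated classes are empty. If $r^*\in S$, they are contained in the members of $\G(\xi)|_{x_{r^*},e}$, which has rank less than $d$ because $e\notin\Ed=\Ed_{r^*}$.

The product sets of the children are disjoint subsets of $R^1\times\cdots\times R^k$. This gives the first inequality below, and Lemma~\ref{lmm:split}, applied at each stage, gives the second:
\begin{equation}
\label{eqn:children}
\sum_{B'}\SU'(B')\le\SU'(B),\qquad\sum_{B'}\SW(B')\le\lambda^{2k+1}\left(\SW(B)+(4k+2)T^a\epsilon\right).
\end{equation}
Here $B'$ ranges over the children.

\medskip\noindent\emph{Step 5: the late claims.}
Take any tuple counted by $U^{\mathrm{late}}_t$ whose outcomes all lie in $G$. By Step 3, with probability at least $\kappa/(24\log T)$ over $\Gamma$, it belongs to a child with starting time less than $t$. It is then counted by $U_t$ of that child. Tuples with an outcome outside $G$ contribute at most $k^2\epsilon$ per round in expectation. Therefore
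\begin{equation}
\label{eqn:late}
\E\Big[\sum_{t\in S}U^{\mathrm{late}}_t\Big]\le k^2T\epsilon+\frac{24\log T}\kappa\,\E_\Gamma\Big[\sum_{B'}\SU(B')\Big].
\end{equation}
Apply the induction hypothesis to each of the at most $T^a$ children, with $c+a$ in place of $c$, and use (\ref{eqn:children}). Since $\epsilon\le T^{-c-a-2}$, both (\ref{eqn:early}) and (\ref{eqn:late}) are bounded by the right-hand side of (\ref{eqn:box}) for a suitable $C$. In the logical case, they are bounded by the right-hand side of (\ref{eqn:box_logical}). Summing over the groups completes the induction.
\end{proof}

\section{Appendix: Proof of Main Theorem}
\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\dim\MC=\infty$. For each conflict, fix a calibrated distribution $w$ with that support. The continuous function
\[q\mapsto\frac1k\sum_j\E_{e\sim w}\left[\DTV(q,K^j)\right]\]
has no zero on $\Delta$. There are finitely many conflicts, so all these functions are at least some $c>0$.

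Unfolding Definition~\ref{def:rank} gives a tree of depth $T$, with a context and a conflict at each internal node and $k$ non-empty classes at each leaf. Walk down this tree, drawing each edge $e_t$ from the fixed calibrated distribution. Independently, draw $j\in[k]$ uniformly. Let $x_t$ be the context at the current node, take $y_t$ and $p_t$ from the $j$-th label of $e_t$, and let $M$ be a member of the $j$-th class at the leaf. Then $M(x_t)$ is the set in the $j$-th label of $e_t$. By calibration, $y_t$ has law $p_t$ given $j$, $e_{<t}$ and $p_t$, so this is a scenario. Any forecast $q_t$ is a function of $e_{<t}$, so its expected error is at least $c$. Thus $V_T\ge cT$.

Now suppose that $\dim\MC<\infty$. By Lemma~\ref{lmm:bayes}, it is enough to bound $\E[\sum_t\min_j\pi_t(D_j)]$ for a reduced scenario and a tuple with empty intersection. Given $\eta\in(0,1]$, put
\[I:=\{t\mid\min_j\pi_t(D_j)\ge\eta\},\qquad B:=(0,\Omega,\ldots,\Omega).\]
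This box has rank at most $\dim\MC$, and $\SW(B)=1$. For $t\in I$, we have $U_t=\prod_j\pi_t(D_j)\ge\eta^{k-1}\min_j\pi_t(D_j)$ and $U^j_t\le U_t/\eta$. Hence
\begin{equation}
\label{eqn:final}
\E\Big[\sum_t\min_j\pi_t(D_j)\Big]\le\eta T+\eta^{1-k}\,\SU(B),\qquad\SU'(B)\le\frac k\eta\,\SU(B).
\end{equation}
Apply (\ref{eqn:box}) with $c=1$ and $\theta=\eta/(2kL)$. This gives $\SU(B)\le\frac12\SU(B)+4kL^2/\eta$, so the first bound in (\ref{eqn:final}) is at most $\eta T+8kL^2\eta^{-k}$. The choice $\eta=T^{-1/(k+1)}$ proves (\ref{eqn:main}). In the logical case, (\ref{eqn:box_logical}) gives $\SU(B)\le2L$, and the choice $\eta=T^{-1/k}$ proves (\ref{eqn:main_logical}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:logical}]
Suppose that $V_T$ is not $o(T)$. By Theorem~\ref{thm:main}, Definition~\ref{def:rank} gives trees of every depth. Mark each edge with $\bigcap_jK^j$, which is non-empty because it allows $y$. The resulting trees are shattered by $\MC^{\wedge k}$.

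Conversely, consider a forecaster and a tree of depth $T$ shattered by $\MC^{\wedge k}$. At each node, follow an arc whose set omits the observation to which $q_t$ gives the most mass, and let $y_t$ be any element of that set. The branch is realized by a conjunction of $k$ models, all true with $p_t=\delta_{y_t}$. In each round, their errors sum to at least $1/|\Ob|$. Hence $V_T\ge T/(k|\Ob|)$.

For the last statement, let $\Ob=[k]$ and $X=\Nats$. Let $\MC$ consist of the models that forbid one fixed observation on an arbitrary set of contexts and are vacuous elsewhere. Every singleton-valued function lies in $\MC^{\wedge k}$, so $V_T$ is linear. On the other hand, any tree of depth $k$ has a branch whose $j$-th arc omits $j$, for every $j$. No conjunction of $k-1$ models realizes this branch.
\end{proof}

\section{Appendix: Some Useful Theorems}
\label{sec:theorems}

The following form of the minimax theorem is a special case of \cite{Fan}. The other three results are classical.

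\begin{known}[Fan]
\label{thm:fan}
Let $A$ be a non-empty compact convex subset of a Hausdorff topological vector space and $A'$ a non-empty convex set. Let $\varphi:A\times A'\to\Reals$ be continuous and convex in the first argument and concave in the second. Then $\min_A\sup_{A'}\varphi=\sup_{A'}\min_A\varphi$.
\end{known}

\begin{known}[Farkas]
\label{thm:farkas}
Let $A$ be a real matrix and $g$ a vector. If $g^\top w\le0$ for every $w\ge0$ with $Aw=0$, then $A^\top v\ge g$ for some vector $v$.
\end{known}

\begin{known}[Ville]
\label{thm:ville}
If $Z$ is a non-negative supermartingale for a filtration $(\F_t)$ and $r>0$, then $\Pr[\max_{s\ge t}Z_s\ge r\mid\F_t]\le Z_t/r$.
\end{known}

\begin{known}[Hoeffding]
\label{thm:hoeffding}
If $|Z|\le b$ and $\E[Z]=0$, then $\E[e^{\beta Z}]\le e^{\beta^2b^2/2}$ for all real $\beta$.
\end{known}

\section{Appendix: Examples of Extremal Classes}
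\label{sec:examples}

In the first two constructions, $\Ob=[k]$ and contexts are tuples. To show that the dimension is finite, it is enough by Theorem~\ref{thm:main} to show $V_T=o(T)$. Given $\epsilon>0$, we call coordinate $j$ of the current context \emph{light} when its value has appeared in coordinate $j$ in fewer than $\epsilon T$ earlier rounds. In each coordinate, at most $1/\epsilon$ values ever stop being light.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\ref{itm:logical}]
Let $X=\Nats^k$. A model is specified by $j\in[k]$, $i\in\Nats$ and an arbitrary set of contexts whose $j$-th coordinate is $i$. It forbids the observation $j$ on that set and is vacuous elsewhere.

If some coordinate $j$ is light, forecast $\delta_j$. This costs any one model at most $\epsilon T+1$. The remaining rounds involve at most $\epsilon^{-k}$ contexts. In such a round, forecast an observation previously seen at the same context, if there is one. No true model forbids it. Thus $V_T\le\epsilon T+1+\epsilon^{-k}$ for every $\epsilon$, and $V_T=o(T)$.

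For the lower bound, present the $T=r^k$ contexts of $[r]^k$. Let the $y_t$ be independent and uniform, with $p_t=\delta_{y_t}$. Draw $j\in[k]$ and $i\in[r]$ uniformly. Let $M$ forbid $j$ at the presented contexts whose $j$-th coordinate is $i$ and at which $j$ was not observed. The expected error in each round is
\[\E\Big[\frac1k\sum_j\frac1r\Big(1-\frac1k\Big)q_t(j)\Big]=\frac{k-1}{k^2r}.\]
Hence $V_T=\Omega(r^{k-1})$. Monotonicity extends the bound to all large $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\ref{itm:general}]
The palette consists of $\Delta$, the sets $K_j:=\{p\mid p(j)\ge1/k\}$ for $j\in[k]$, and $K_*:=\{p\mid p(k)\ge2/k\}$. Note that
\begin{equation}
\label{eqn:empty}
K_1\cap\cdots\cap K_{k-1}\cap K_*=\varnothing.
\end{equation}
Let $X=\Nats^k$, and call the first $k-1$ coordinates of a context its \emph{thread}. A model of type $j<k$ is specified by $i\in\Nats$ and an arbitrary set of threads whose $j$-th coordinate is $i$. It equals $K_j$ throughout those threads and $\Delta$ elsewhere. A model of type $k$ equals $K_*$ on an arbitrary set of contexts and $K_k$ elsewhere.

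Let $u$ be the uniform distribution, and put $u_j:=u+(\delta_k-\delta_j)/k$ for $j<k$. Then $u$ lies in every set of the palette except $K_*$, and $u_j$ lies in every set except $K_j$.

If some coordinate $j<k$ is light, forecast $u_j$. This costs any one model at most $\epsilon T+1$. The remaining rounds involve at most $\epsilon^{1-k}$ threads. In such a round, let $n$ be the number of earlier rounds of the current thread. If some $j<k$ was observed in them fewer than $n/k-T^{2/3}$ times, forecast $u_j$. Otherwise forecast $u$.

Number the threads by first appearance. By the Azuma--Hoeffding inequality and a union bound, with probability $1-o(1)$ the count of each observation $o$ in each thread stays within $T^{2/3}$ of the corresponding sum of the $p_t(o)$. Assume that this happens. A shortage of $j$ then cannot occur in a thread on which a true model equals $K_j$, so the forecasts prompted by shortages cost nothing. At the last round in which $u$ is forecast in a thread, the observation $k$ has occurred at most $n/k+(k-1)T^{2/3}$ times. Hence $\sum(p_t(k)-1/k)\le kT^{2/3}$ over the earlier rounds of that thread. If a model of type $k$ is true, every term is non-negative, and is at least $1/k$ where the model equals $K_*$. So the forecasts $u$ cost it at most $k^2T^{2/3}+1$ in this thread. Altogether $V_T\le\epsilon T+o(T)$ for every $\epsilon$, and $V_T=o(T)$.

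For the lower bound, run each thread of $[r]^{k-1}$ for $r^2$ rounds with distinct contexts, so that $T=r^{k+1}$. Each thread is independently \emph{quiet} or \emph{loud} with equal probabilities. In a quiet thread, $p_t=u$. In a loud thread, independently in each round, $p_t=\delta_k$ with probability $\gamma:=1/(kr)$ and $p_t=u$ otherwise. Draw $j\in[k]$ and $i\in[r]$ uniformly. If $j<k$, let $M$ equal $K_j$ on the quiet threads whose $j$-th coordinate is $i$. If $j=k$, let $M$ be the model of type $k$ that equals $K_*$ exactly where $p_t=\delta_k$. This is a scenario.

Fix a round, and let $P_0$ and $P_1$ be the laws of the observed history given that the current thread is quiet or loud. Observations in a loud thread are independent with law $(1-\gamma)u+\gamma\delta_k$, whose $\chi^2$-divergence from $u$ is $(k-1)\gamma^2$. Therefore $\mathrm{KL}(P_1\|P_0)\le r^2(k-1)\gamma^2\le\frac14$. By Pinsker's inequality, the measure $\min(P_0,P_1)$ has mass at least $\frac12$. The expected error in this round is at least
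\[\frac1{2k}\left(\frac1r\E_{P_0}\Big[\sum_{j<k}\DTV(q_t,K_j)\Big]+\gamma\E_{P_1}\left[\DTV(q_t,K_*)\right]\right)\ge\frac\gamma{4k}\min_{q\in\Delta}\Big(\sum_{j<k}\DTV(q,K_j)+\DTV(q,K_*)\Big).\]
The minimum is positive by (\ref{eqn:empty}). Hence $V_T=\Omega(r^k)$, and monotonicity completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\ref{itm:spectrum}]
Put $\beta:=\alpha/(1-\alpha)\in(0,1)$. Consider a random bipartite graph with $n$ vertices on each side and edge probability $n^{\beta-1}$. For a large constant $C$, the probability that some $s$ vertices span more than $Cs^{1+\beta}$ edges is at most
\[\Big(\frac{2en}s\Big)^s\left(\frac{2e}C\Big(\frac s{2n}\Big)^{1-\beta}\right)^{Cs}\le4^{-s}.\]
So for each large $n$ there is such a graph with at least $n^{1+\beta}/2$ edges in which any $s$ vertices span at most $Cs^{1+\beta}$ edges. The disjoint union of these graphs has the latter property too. Let $X$ be its set of edges. A model is specified by a vertex and an arbitrary set of edges at that vertex. On this set, it equals $\{\delta_1\}$ if the vertex is on the left and $\{\delta_0\}$ if it is on the right. Elsewhere it is vacuous.

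For the lower bound, present all the edges of the $n$-th graph, with independent uniform $y_t$ and $p_t=\delta_{y_t}$. Draw one of its $2n$ vertices uniformly, and let $M$ make its claim on the incident edges where the claim is correct. The expected error is $1/(4n)$ per round. Thus $V_T\ge n^\beta/8$ whenever $T\ge C(2n)^{1+\beta}$, which gives $V_T=\Omega(T^\alpha)$.

For the upper bound, at a repeated context forecast the earlier observation. At a new context, \emph{charge} an endpoint with the fewest charges so far, and forecast the observation favored by the other endpoint. The error for a true model is at most the number of charges to its vertex. Let $m:=\lceil2CT^\alpha\rceil$, and let $s_i$ be the number of vertices charged at least $im$ times. For $i\ge1$ we have $s_i\le T^{1-\alpha}$. Each vertex counted by $s_{i+1}$ received at least $m$ charges on edges whose endpoints are both counted by $s_i$. Hence
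\[ms_{i+1}\le Cs_i^{1+\beta}\le CT^\alpha s_i,\]
so $s_{i+1}\le s_i/2$. No vertex is therefore charged more than $O(m\log T)$ times.
\end{proof}

\end{document}
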